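# A SHORT PROOF OF THE KING–ROCKAFELLAR SENSITIVITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reprove, under its original hypotheses, the theorem of King and Rockafellar on perturbed subinvertible generalized equations in $\mathbb{R}^n$. From conditions on a contingent derivative and strong B-differentiability in the parameter, that theorem yields existence, an upper Lipschitz bound and semi-differentiability of solutions. The bound and the derivative are obtained here from one elementary statement about difference quotients. The only result quoted is Kakutani's fixed point theorem.

**Keywords:** generalized equations, contingent derivatives, subinvertibility, semi-differentiability, implicit function theorems.

## 1. Introduction

Optimality conditions and variational inequalities that depend on a parameter can often be written as

$$0 \in f(p,x) + N(x). \tag{1.1}$$

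The unknown $x$ lies in $\mathbb{R}^n$, the parameter $p$ ranges over an open set $\Omega$ in a normed linear space $P$, the function $f$ takes values in $\mathbb{R}^m$, and $N:\mathbb{R}^n \rightrightarrows \mathbb{R}^m$ is an arbitrary multifunction. Let $\bar x$ be a solution for $p=\bar p$. For continuous $f$ with a strong partial B-derivative in $p$, King and Rockafellar [**5, Theorem 4.1**] showed that the nearby solutions are governed by the one multifunction $F=f(\bar p,\cdot)+N$. If $F$ is subinvertible and the contingent derivative of $F^{-1}$ takes the value $\{0\}$ at $0$, then solutions persist and obey an upper Lipschitz bound. If that derivative is moreover nowhere multivalued, then the solution mapping is semi-differentiable. Our purpose is to give a short proof of the whole theorem, which is stated in Section 4.

The proof in [**5**] begins with an upper Lipschitz bound for $F^{-1}$, by an argument of Rockafellar [**9, Theorem 4.1**]. It then verifies that subinvertibility survives restriction to small neighborhoods, and carries existence and the bound over to perturbations measured in the supremum norm. Finally it estimates the contingent derivative of the solution mapping and makes a second compactness argument for difference quotients.

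Parts of this chain have since become standard. Levy and Rockafellar [**7**] differentiate solution mappings in Banach spaces. Levy [**6**] gets the Lipschitz bound by estimating the derivative of the solution mapping and applying a derivative criterion to that mapping; this is the closest precedent for our treatment of the bound. The criterion and its stability under perturbation are presented by Dontchev and Rockafellar [**3**] and by Cibulka, Dontchev and Kruger [**2**]. A proof assembled from these results must still establish the criterion, transfer it to the solution mapping, and supply existence and the convergence of difference quotients. We know of no later proof of the complete theorem.

Our argument reverses the usual order: difference quotients are shown to converge before any Lipschitz bound is known (Proposition 2.1). The bound is then the case of the direction $0$, and the derivative formula is the case of a general direction. Thus no bound for $F^{-1}$ has to be proved or transferred, and the two compactness arguments for difference quotients become one. Since the proposition asks only that the solutions tend to $\bar x$, subinvertibility need not be localized either: the fixed point theorem is applied on the set given in the hypothesis (Proposition 3.1). Perturbation multifunctions and the intermediate theorem on spaces of continuous functions drop out.

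The theorem and the individual devices are not new; the contribution is the removal of these steps. The use of Kakutani's theorem, the convexity observation in Proposition 3.1, and the passage from a unique cluster point to a limit all come from [**5**]. The normalization in Proposition 2.1 is a variant of the argument in [**9**], in the homogeneous form familiar from Fritz John multipliers and from the compactification of $\mathbb{R}^n$ by directions [**10, Chapter 3**].

## 2. Contingent Derivatives and Difference Quotients.

Throughout, $B$ is a closed unit ball, and $t^\nu\downarrow 0$ means that the numbers $t^\nu$ are positive and tend to $0$.

Let $H:P\rightrightarrows\mathbb{R}^n$ and $\bar x\in H(\bar p)$. Aubin's *contingent derivative* [**1**] is given by the Painlevé–Kuratowski limit superior

$$DH(\bar p|\bar x)(w)=\limsup_{t\downarrow 0,\ w'\to w}\ [H(\bar p+tw')-\bar x]/t. \tag{2.1}$$

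In other words, $u\in DH(\bar p|\bar x)(w)$ when there are $t^\nu\downarrow0$, $w^\nu\to w$ and $u^\nu\to u$ with $\bar x+t^\nu u^\nu\in H(\bar p+t^\nu w^\nu)$. The graph of the derivative is a cone containing the origin, and $DH^{-1}(\bar x|\bar p)$ is the inverse of $DH(\bar p|\bar x)$.

One calls $H$ *semi-differentiable* at $(\bar p,\bar x)$ if, for every $w$, the limit superior in (2.1) equals the limit inferior. One calls $H$ *upper Lipschitzian* at $\bar p$ if $H(p)\subset H(\bar p)+\lambda\|p-\bar p\|B$ for some $\lambda$ and all $p$ near $\bar p$. As in [**5**], a function $h$ is *B-differentiable* at $\bar p$ if, for every $w$, the quotient $[h(\bar p+tw')-h(\bar p)]/t$ has a limit $Dh(\bar p)(w)$ as $t\downarrow0$ and $w'\to w$. Necessarily $Dh(\bar p)(0)=0$.

From now on $F:\mathbb{R}^n\rightrightarrows\mathbb{R}^m$ is a multifunction with $0\in F(\bar x)$, and we write

$$A=DF^{-1}(0|\bar x).$$

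**Proposition 2.1.** *Assume $A(0)=\{0\}$. Let $y^\nu\in F(x^\nu)$, where $x^\nu\to\bar x$ and $y^\nu/t^\nu\to y$ for some $t^\nu\downarrow0$. If $A(y)$ has at most one element, then it has exactly one, and $(x^\nu-\bar x)/t^\nu$ converges to that element.*

**Proof.** Put $s^\nu=t^\nu+|x^\nu-\bar x|$, so that $s^\nu\downarrow0$. Any subsequence has a further subsequence along which

$$t^\nu/s^\nu\to\tau,\qquad (x^\nu-\bar x)/s^\nu\to v,\qquad\text{with }\ \tau+|v|=1.$$

Along it $y^\nu/s^\nu\to\tau y$, so $v\in A(\tau y)$ by the definition of $A$. Since $A(0)$ contains no unit vector, $\tau>0$. Hence, along this subsequence, $(x^\nu-\bar x)/t^\nu\to v/\tau\in A(y)$. As $A(y)$ has at most one element, the limit does not depend on the subsequence, and the whole sequence converges. □

## 3. Existence of Solutions.

Following [**5**], we call $F$ *subinvertible* at $(\bar x,0)$ if there are a compact convex neighborhood $K$ of $\bar x$, a number $\delta>0$, and a multifunction $G:\delta B\rightrightarrows K$ with closed graph and nonempty convex values such that

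$$\bar x\in G(0),\qquad G(y)\subset F^{-1}(y)\quad\text{for all }y\in\delta B.$$

We use Kakutani's theorem [**4**] in its usual form: *if $K\subset\mathbb{R}^n$ is nonempty, compact and convex, and $\Phi:K\rightrightarrows K$ has closed graph and nonempty convex values, then $x\in\Phi(x)$ for some $x\in K$.*

**Proposition 3.1.** *Assume that $F$ is subinvertible at $(\bar x,0)$ and $A(0)=\{0\}$. Let $\bar p\in\Omega$, and let $r:\Omega\times\mathbb{R}^n\to\mathbb{R}^m$ be continuous with $r(\bar p,\cdot)=0$. Then for all $p$ near $\bar p$ one can choose a solution $\xi(p)$ of $r(p,x)\in F(x)$ in such a way that $\xi(p)\to\bar x$ as $p\to\bar p$.*

**Proof.** Since $K$ is compact, $r(p,K)\subset\delta B$ for all $p$ near $\bar p$. For these $p$, Kakutani's theorem applies to $x\mapsto G(r(p,x))$ on $K$ and gives a point

$$\xi(p)\in G(r(p,\xi(p)))\subset F^{-1}(r(p,\xi(p))).$$

Let $z$ be a cluster point of $\xi(p)$ as $p\to\bar p$. Then $z\in G(0)$, because $G$ has closed graph. By convexity, $\bar x+t(z-\bar x)\in G(0)\subset F^{-1}(0)$ for $0<t\le1$, whence $z-\bar x\in A(0)=\{0\}$. As $K$ is compact, $\xi(p)\to\bar x$. □

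## 4. The Sensitivity Theorem.

Suppose that $f(\cdot,\bar x)$ is B-differentiable at $\bar p$, with derivative $D_pf(\bar p,\bar x)$. This *partial B-derivative* is *strong*, in Robinson's sense [**8**], if for every $\varepsilon>0$ there is a neighborhood of $0$ in $P$ on which the functions

$$w\mapsto f(\bar p+w,x)-f(\bar p,x)-D_pf(\bar p,\bar x)(w) \tag{4.1}$$

have Lipschitz constant $\varepsilon$ for all $x$ sufficiently near $\bar x$. Let $J(p)$ denote the solution set of (1.1), taken to be empty for $p\notin\Omega$.

**Theorem 4.1** (King and Rockafellar). *Let $\bar x\in J(\bar p)$. Suppose that $f:\Omega\times\mathbb{R}^n\to\mathbb{R}^m$ is continuous and has a strong partial B-derivative in $p$ at $(\bar p,\bar x)$, and that $F=f(\bar p,\cdot)+N$ is subinvertible at $(\bar x,0)$.*

*(a) Suppose $DF^{-1}(0|\bar x)(0)=\{0\}$. Then $\bar x$ has a neighborhood $U$ such that $U\cap J(\bar p)=\{\bar x\}$, the multifunction $U\cap J$ is upper Lipschitzian at $\bar p$, and $U\cap J(p)\ne\emptyset$ for all $p$ near $\bar p$.*

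*(b) Suppose $DF^{-1}(0|\bar x)(y)$ has at most one element for each $y\in\mathbb{R}^m$. Then the conclusions of (a) hold, $J$ is semi-differentiable at $(\bar p,\bar x)$, and for every $w\in P$*

$$\begin{aligned}DJ(\bar p|\bar x)(w)&=DF^{-1}(0|\bar x)\big(-D_pf(\bar p,\bar x)(w)\big)\\&=\{u\mid 0\in D_pf(\bar p,\bar x)(w)+DF(\bar x|0)(u)\}.\end{aligned}$$

*Moreover, each selection $x(p)\in U\cap J(p)$ is upper Lipschitzian and B-differentiable at $\bar p$, and $Dx(\bar p)=DJ(\bar p|\bar x)$.*

**Proof.** Put $r(p,x)=f(\bar p,x)-f(p,x)$ and $d=-D_pf(\bar p,\bar x)$. Then $x\in J(p)$ if and only if $r(p,x)\in F(x)$. Given $\varepsilon>0$, subtracting the functions (4.1) for $x$ and for $\bar x$ shows that $|r(\bar p+w,x)-r(\bar p+w,\bar x)|\le2\varepsilon\|w\|$ for $(w,x)$ near $(0,\bar x)$. Since $d$ is the B-derivative of $r(\cdot,\bar x)$ at $\bar p$, it follows that

$$r(\bar p+tw',x)/t\to d(w)\qquad\text{as }t\downarrow0,\ w'\to w,\ x\to\bar x. \tag{4.2}$$

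Proposition 2.1, with $y^\nu=r(\bar p+t^\nu w^\nu,x^\nu)$, therefore gives the following under the hypothesis of (a).

> $(*)$ Let $x^\nu\in J(\bar p+t^\nu w^\nu)$, where $t^\nu\downarrow0$, $w^\nu\to w$ and $x^\nu\to\bar x$. If $A(d(w))$ has at most one element, then $(x^\nu-\bar x)/t^\nu$ converges to an element of $A(d(w))$.

For statement (a), we claim that there is a positive integer $k$ such that

$$|x-\bar x|\le k\|p-\bar p\|\qquad\text{whenever }x\in J(p)\text{ and }|x-\bar x|\le1/k. \tag{4.3}$$

Otherwise there are $x^\nu\in J(p^\nu)$ with $\nu\|p^\nu-\bar p\|<|x^\nu-\bar x|\le1/\nu$. Take $t^\nu=|x^\nu-\bar x|$ and $w^\nu=(p^\nu-\bar p)/t^\nu\to0$. Since $A(d(0))=\{0\}$, statement $(*)$ says that the unit vectors $(x^\nu-\bar x)/t^\nu$ converge to $0$, which is absurd.

Let $U=\bar x+k^{-1}B$. By (4.3), $U\cap J(\bar p)=\{\bar x\}$ and $U\cap J$ is upper Lipschitzian at $\bar p$. By Proposition 3.1, $U\cap J(p)$ contains $\xi(p)$ for all $p$ near $\bar p$.

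For statement (b), note that $0\in A(0)$, so (a) applies. Let $x(p)\in U\cap J(p)$ be any selection near $\bar p$; by (a) there is at least one. By (4.3) it is upper Lipschitzian at $\bar p$ and tends to $x(\bar p)=\bar x$. Fix $w$. Applying $(*)$ to $x^\nu=x(\bar p+t^\nu w^\nu)$, for arbitrary $t^\nu\downarrow0$ and $w^\nu\to w$, we find that $A(d(w))$ is a singleton $\{u\}$ and that

$$[x(\bar p+tw')-\bar x]/t\to u\qquad\text{as }t\downarrow0,\ w'\to w.$$

Thus $Dx(\bar p)(w)=u$, and $u$ belongs to the limit inferior of the sets $[J(\bar p+tw')-\bar x]/t$. Any point of their limit superior is a limit of quotients $(x^\nu-\bar x)/t^\nu$ with $x^\nu\in J(\bar p+t^\nu w^\nu)$, $t^\nu\downarrow0$ and $w^\nu\to w$. Convergence of the quotients forces $x^\nu\to\bar x$, so that point is $u$, again by $(*)$. Both set limits therefore equal $A(d(w))$. This proves semi-differentiability and the first formula. The second holds because $A$ is the inverse of $DF(\bar x|0)$. □

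**Remark 4.2.** The strong B-derivative was used only to obtain (4.2), a limit whose importance is already pointed out in [**5, Section 4**]. The theorem therefore remains true, with its other hypotheses unchanged, if strongness of the partial B-derivative is replaced by (4.2).

**Remark 4.3.** The appeal to a fixed point theorem, which this proof shares with [**5**], is forced by the statement: Theorem 4.1 implies Kakutani's theorem for the Euclidean unit ball $B\subset\mathbb{R}^n$. To see this, let $\Phi:B\rightrightarrows B$ have closed graph and nonempty convex values, and let $\pi$ be the nearest-point projection onto $B$. Take $\Omega=P=\mathbb{R}$, $m=n+1$, $(\bar p,\bar x)=(0,0)$, and

$$G(y,s)=s^2\Phi(\pi(y/s^2)),\qquad N=G^{-1},\qquad f(p,x)=-\big(p^2\pi(x/p^2),\,p\big),$$

with $G(y,0)=\{0\}$ and $f(0,x)=0$. Then $G$ has closed graph and nonempty convex values $G(y,s)\subset s^2B$, so $F=N$ is subinvertible and $A$ is identically $\{0\}$. The point $p^2\pi(x/p^2)$ is the projection of $x$ onto $p^2B$, and it moves by at most $|p^2-q^2|$ when $p$ is replaced by $q$. Hence $f$ is continuous and has the strong partial B-derivative $w\mapsto-(0,w)$. The theorem supplies $x\in J(p)$ for some $p\neq0$, and $x/p^2$ is a fixed point of $\Phi$.
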